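# The Optimal Large Deviations Efficiency of Black-Box Simulation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Glynn and Juneja proposed ranking simulation estimators by the exponential rate at which the error probability decays in the computer budget, and they computed this rate for the sample mean. We find the largest rate that any consistent algorithm can have. In our model a simulator is a black box that advances in unit-cost steps. An algorithm may suspend, resume or abandon runs, and may copy them at designated checkpoints. For every terminating or regenerative simulator with finite mean run time and integrable output, and for every error tolerance, the optimal rate is given by a relative entropy formula. It is attained by splitting and Russian roulette, with weights obtained from a backward recursion. The weights depend on the simulator and the tolerance, and we show that in general no single algorithm comes within a universal constant factor of the optimum for all simulators. For the mean queue length of the discrete-time M/M/1 queue, one explicit splitting rule is optimal at every stable load and every tolerance, among algorithms consistent for birth-death chains. Without copying, every such algorithm has rate zero in the upper tail.

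**Keywords:** *Simulation, Efficiency, Large Deviations, Splitting*

## 1 Introduction

Suppose that a quantity $\alpha$ is to be computed by simulation, and let $\alpha(c)$ be the answer returned after $c$ units of computer time. Glynn and Juneja (2013) measure efficiency by the constant $I(\epsilon)$ in

$$\frac1c\log P(|\alpha(c)-\alpha|>\epsilon)\to-I(\epsilon),\tag{1}$$

because an error probability $\delta$ then costs about $\log(1/\delta)/I(\epsilon)$ units of time. They identify $I(\epsilon)$ for the sample mean under exponential moment conditions, and they leave open the design of algorithms for this criterion. The basic design question is how large $I(\epsilon)$ can be made for a given simulator, and by what algorithm.

We answer this question for black-box simulators that advance in steps of unit cost. The algorithm sees every step and decides which unfinished run to advance next. At designated checkpoints it may continue one run several times. It cannot alter the law of a step. It may be tuned to the simulator $P$ at hand, but it must converge to the right answer $\alpha(Q)$ when run on any other simulator $Q$ that has a finite mean run time and a well-defined mean output. Assuming only that the run time $\tau$ and the output are integrable under $P$, we prove that the best possible constant in (1) is

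$$I^*(\epsilon)=\inf\{J(Q):|\alpha(Q)-\alpha|>\epsilon\}.\tag{2}$$

Here $J(Q)$ is the largest relative entropy per unit of computer time with which $Q$ can be distinguished from $P$. If runs cannot be copied, $J(Q)$ is a supremum over stopping times. If they can be copied anywhere, it is the largest relative entropy of a single step.

Most of the work lies in showing that (2) is attained by a classical kind of Monte Carlo method, namely independent replication of a splitting and Russian roulette estimator. The rate of Glynn and Juneja is found by optimizing one exponential tilting parameter $\theta$. Our duality theorem shows that the optimal rate is found by letting $\theta$ vary along the run: it may increase at any time, but may decrease only at a checkpoint. The optimal number of copies of a run is proportional to $1/\theta$.

The gain can be qualitative. Meyn (2006) showed that the time-average queue length of the M/M/1 queue has rate zero in the upper tail. We show that every algorithm that does not copy runs, and is consistent for birth-death chains, shares this defect. We also give a parameter-free splitting rule with the optimal positive rate.

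Earlier optimality theory mostly concerns the product of variance and mean cost (Hammersley and Handscomb 1964, Glynn and Whitt 1992). Splitting goes back to Kahn and Harris (1951). Dean and Dupuis (2009) design splitting schemes by large deviations methods, but their criterion is a second moment and their limit makes the event rare. Rhee and Glynn (2015) optimize random truncation, and Webber, Aristoff and Simpson (2020) find the least asymptotic variance among weighted ensemble schemes. These are second-moment results within specified families of algorithms. We know of no earlier determination of the optimal rate at a fixed tolerance for algorithms that can interrupt and copy runs.

Several of our tools are borrowed. The change of measure in the lower bound is due to Bahadur (1960), and maximizing information over experiments is due to Chernoff (1959). Our estimator has the telescoping form of augmented inverse probability weighting (Robins, Rotnitzky and Zhao 1994). When every state is a checkpoint, our recursion iterates the entropic value-at-risk of Ahmadi-Javid (2012) and is the robust dynamic program of Iyengar (2005). Carrying a monotone multiplier as a state variable is an idea from Marcet and Marimon (2019).

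Section 2 describes the model, states the main theorem and proves the lower bound on the error probability. Section 3 constructs the optimal algorithm. Section 4 treats Markov chains and the M/M/1 queue. Section 5 discusses how much must be known about $P$.

## 2 The General Result

A run generates elements of a standard Borel space one at a time, each at unit cost. The sequence generated so far is its *history* $s$, of length $|s|$. The run starts from the empty history $o$ and stops on entering a given measurable set of *terminal* histories, which does not contain $o$. A history that has not stopped is *live*. The output $X$ is a given real measurable function of the terminal history. We also fix a measurable set $\mathcal C$ of live histories, called *checkpoints*, with $o\in\mathcal C$.

A *simulator* $Q$ is a probability kernel that assigns to each live $s$ the law $Q_s$ of its one-step extension $s'$. We call $s'$ a child of $s$ and write $Q_s\phi=\int\phi(s')Q_s(ds')$. A single run is denoted $s_0=o,s_1,\dots,s_\tau$, and $Q$ also denotes its law. The quantity to be computed is

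$$\alpha(Q)=E_QX/E_QD.$$

In a terminating simulation, $D=1$. In a steady-state simulation, a run is a regenerative cycle, $X$ is the reward accumulated over the cycle, and $D=\tau$. Let $\mathcal M$ be the set of simulators for which $E_Q\tau<\infty$ and $E_QX$ exists in $[-\infty,\infty]$. We make one assumption on the simulator $P$ of interest, and we write $\alpha=\alpha(P)$.

**A1.** $E_P\tau<\infty$ and $E_P|X|<\infty$.

An *algorithm* keeps a store of histories that initially contains only $o$. At step $i=1,\dots,c$ it selects a live history $\sigma_i$ from the store. The simulator returns a child $\sigma_i'$, whose conditional law given the past is $Q_{\sigma_i}$, and the child is added to the store. The selected copy of $\sigma_i$ is then deleted unless $\sigma_i\in\mathcal C$. After $c$ steps the algorithm reports $\alpha(c)\in[-\infty,\infty]$. Its rules may depend measurably on $c$, on everything observed, and on independent randomization.

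An algorithm is *consistent* if $\alpha(c)\to\alpha(Q)$ in probability under every $Q\in\mathcal M$. The usual estimator, which completes one run after another, is consistent by the strong law.

Write $H(\cdot\,|\,\cdot)$ for relative entropy, and put $k_Q(s)=H(Q_s|P_s)$. An *allocation* is a bounded measurable function $g\ge0$ on live histories such that

$$g(s')\le g(s)\quad\text{whenever } s'\notin\mathcal C\text{ is a live child of } s.\tag{3}$$

For $Q\in\mathcal M$ define

$$J(Q)=\sup_g\frac{E_Q\sum_{t<\tau}g(s_t)k_Q(s_t)}{E_Q\sum_{t<\tau}g(s_t)},\tag{4}$$

where the supremum is over allocations with a positive denominator.

One should think of $g(s)$ as the mean number of copies of a run with history $s$. Condition (3) says that this number can grow only at a checkpoint. If every live history is a checkpoint, then $J(Q)$ is the essential supremum of $k_Q$ over the histories that $Q$ visits. If $\mathcal C=\{o\}$, then decomposing $g$ into its level sets gives

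$$J(Q)=\sup_T\frac{H(Q^T|P^T)}{E_QT}\le H(Q|P),\tag{5}$$

where $T$ ranges over stopping times with $1\le T\le\tau$, and $Q^T$ is the law of $s_T$.

With the convention $\inf\emptyset=\infty$, let

$$I^+(a)=\inf\{J(Q):Q\in\mathcal M,\ \alpha(Q)>a\}.$$

Define $I^-(a)$ in the same way with $\alpha(Q)<a$. Then $I^*(\epsilon)=\min\{I^+(\alpha+\epsilon),I^-(\alpha-\epsilon)\}$ is the constant in (2).

**Theorem 1** *Assume* **A1**, *and let $a\in\mathbb R$ and $\epsilon>0$.*

*i.) Every consistent algorithm satisfies*

$$\liminf_{c\to\infty}\frac1c\log P(\alpha(c)>a)\ge-I^+(a),\qquad \liminf_{c\to\infty}\frac1c\log P(|\alpha(c)-\alpha|>\epsilon)\ge-I^*(\epsilon).$$

*ii.) For each $\eta$ with $0<\eta<I^+(a)$, there is a consistent algorithm such that*

$$P(\alpha(c)>a)\le e^{-\eta c}\quad\text{for every }c\ge1.$$

*At each budget, this algorithm replicates a splitting estimator of the form described in Section 3.*

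*iii.) For each of the two bounds in i.), some consistent algorithm attains the bound as a limit.*

*The algorithms in ii.) and iii.) depend on $P$ and on the threshold or tolerance.*

Statements for the lower tail follow on replacing $X$ by $-X$.

To compare with Glynn and Juneja (2013), take $D=1$ and $\psi(\theta,\eta)=\log E_Pe^{\theta X+\eta\tau}$. For $a>\alpha$, their rate $\eta^*$ is determined, together with some $\theta^*>0$, by

$$\psi(\theta^*,\eta^*)=\theta^*a,\qquad\frac{\partial\psi}{\partial\theta}(\theta^*,\eta^*)=a.\tag{6}$$

If $E_QX\ge a$, then $H(Q|P)\ge\theta^*E_QX+\eta^*E_Q\tau-\psi(\theta^*,\eta^*)\ge\eta^*E_Q\tau$, with equality for the tilted law. Thus $\eta^*$ is the least value of $H(Q|P)/E_Q\tau$ subject to $E_QX\ge a$. This corresponds to the single allocation $g\equiv1$ in (4).

We first show that no adaptive algorithm gathers information faster than the best fixed allocation.

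**Proposition 1** *Let $\mathbb Q_c$ and $\mathbb P_c$ be the laws of the complete record of an algorithm, including its randomization, under $Q\in\mathcal M$ and under $P$. Then $H(\mathbb Q_c|\mathbb P_c)\le cJ(Q)$.*

*Proof.* For a measurable set $B$ of live histories, put

$$\mu(B)=E_Q\sum_{t<\tau}1(s_t\in B),\qquad N(B)=E_Q\sum_{i\le c}1(\sigma_i\in B),\qquad M(B)=E_Q\sum_{i\le c}1(\sigma_i'\in B).$$

We construct a density $u=dN/d\mu$ satisfying (3), by induction on length. Set $u(o)=N(\{o\})$, and suppose that $u$ has been defined at length $t$. At length $t+1$, the measure $M$ has $\mu$-density $u(s)$ at a child $s'$ of $s$. A history other than $o$ must be produced before it is extended, so $N\ll M$ at this length. Outside $\mathcal C$ each stored copy is extended at most once, so $N\le M$ there. Hence $N$ has a finite density at length $t+1$, and it can be chosen to satisfy (3).

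Each truncation $u\wedge r$ is an allocation. The chain rule for relative entropy and monotone convergence now give

$$H(\mathbb Q_c|\mathbb P_c)=E_Q\sum_{i\le c}k_Q(\sigma_i)=\int uk_Q\,d\mu\le J(Q)\int u\,d\mu=cJ(Q).\qquad\blacksquare$$

*Proof of Theorem 1 i.).* For any event $G$, the data processing inequality gives

$$\mathbb Q_c(G)\log\frac1{\mathbb P_c(G)}\le H(\mathbb Q_c|\mathbb P_c)+\log2.\tag{7}$$

Take $G=\{\alpha(c)>a\}$ and any $Q\in\mathcal M$ with $\alpha(Q)>a$. Consistency gives $\mathbb Q_c(G)\to1$, so Proposition 1 yields the lower bound $-J(Q)$. Now optimize over $Q$. The two-sided bound is proved in the same way. ∎

Interrupting runs, without copying them, cannot repair a heavy-tailed output.

**Corollary 1** *Assume* **A1** *and $\mathcal C=\{o\}$. If $E_Pe^{\theta(X-aD)}=\infty$ for all $\theta>0$, then $I^+(a)=0$.*

*Proof.* Put $Z=X-aD$. There are $x_i\to\infty$ with $\log P(Z>x_i)=o(x_i)$. For large $i$, let $\beta_i=(1+|E_PZ|)/x_i$ and

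$$Q^i=(1-\beta_i)P+\beta_iP(\,\cdot\mid Z>x_i).$$

This law has a bounded density with respect to $P$, so it defines a simulator in $\mathcal M$ with finite mean output. We have $E_{Q^i}Z\ge1$, so $\alpha(Q^i)>a$. By (5) and convexity, $J(Q^i)\le H(Q^i|P)\le-\beta_i\log P(Z>x_i)\to0$. ∎

## 3 An Optimal Splitting Algorithm

We begin with a bounded problem. Fix $n\ge1$, put $\tau_n=\tau\wedge n$, and let $Z$ be a bounded measurable function of $s_{\tau_n}$. A history is *active* if it is live and has length less than $n$. The other histories of length at most $n$ are *final*.

A *design* is a measurable function $g$ on active histories that satisfies (3) there and is bounded away from $0$ and $\infty$. Extended by zero, it is an allocation. Let $h$ be a bounded measurable function on active and final histories, equal to $Z$ on the final ones.

A *replication* starts by scheduling one step from $o$. Whenever a step from $s$ produces an active child $s'$, it schedules

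$$\lfloor g(s')/g(s)+U\rfloor$$

steps from $s'$, where $U$ is a fresh uniform variable on $[0,1)$. This number has mean $g(s')/g(s)$. By (3) it exceeds one only at checkpoints, so the rule is permitted. Scheduled steps are executed in order of scheduling until none remain. The value of the replication is

$$Y=h(o)+g(o)\sum_{\text{steps }s\to s'}\frac{h(s')-h(s)}{g(s)}.$$

Replications are performed one after another. If $N_c$ of them have been started after $c$ steps, we set

$$Z(c)=h(o)+\frac{g(o)}{N_c}\sum_{i=1}^c\frac{h(\sigma_i')-h(\sigma_i)}{g(\sigma_i)},\qquad T(c)=\frac{g(o)}{N_c}\sum_{i=1}^c\frac1{g(\sigma_i)}.$$

The steps of an unfinished last replication are included.

**Proposition 2**

*i.) For every simulator $Q$, we have $E_QY=E_QZ$. Moreover, $Z(c)\to E_QZ$ and $T(c)\to E_Q\tau_n$ in probability, uniformly in $Q$.*

*ii.) Suppose that, for every active $s$,*

$$h(s)\ge g(s)\left(\eta+\log P_se^{h/g(s)}\right).\tag{8}$$

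*Then $P(Z(c)\ge h(o))\le e^{-\eta c}$ for every $c\ge1$.*

*Proof.* Induction on length shows that, for bounded or nonnegative measurable $\phi$, one replication satisfies

$$E_Q\sum_{\text{steps}}\phi(s,s')=\frac1{g(o)}E_Q\sum_{t<\tau_n}g(s_t)\phi(s_t,s_{t+1}).\tag{9}$$

With $\phi=(h(s')-h(s))/g(s)$ the right-hand side telescopes, which gives $E_QY=E_QZ$.

The number of steps in a replication is at most a constant $L$ that does not depend on $Q$. Hence $N_c\ge c/L$, and $Z(c)$ is within $O(1/c)$ of the mean of the first $N_c$ members of a bounded iid sequence distributed as $Y$. Hoeffding's inequality, summed over all sample sizes of at least $c/L$, gives the uniform convergence. The same argument with $\phi=1/g(s)$ applies to $T(c)$.

For ii.), put $\Delta_i=(h(\sigma_i')-h(\sigma_i))/g(\sigma_i)$. By (8), the conditional $P$-expectation of $e^{\Delta_i}$ given the past is at most $e^{-\eta}$. Therefore

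$$P(Z(c)\ge h(o))=P(\Delta_1+\dots+\Delta_c\ge0)\le E_Pe^{\Delta_1+\dots+\Delta_c}\le e^{-\eta c}.\qquad\blacksquare$$

Fix $\eta>0$. Given a design $g$, let $h^g$ be the function obtained by solving (8) with equality, backwards from the final histories. We want $h^g(o)$ to be as small as possible.

If $\tau\le n$, $Z=X$ and $g\equiv1/\theta$, then $h^g(o)=\psi(\theta,\eta)/\theta$. The equations (6) say that this expression is stationary in $\theta$ and has value $a$. The following recursion extends that optimization to all designs.

Fix a floor $\gamma>0$. For $x\ge\gamma$, put $R_s(x)=Z(s)$ when $s$ is final. When $s$ is active, put

$$F_s(x)=x\eta+x\log\int e^{R_{s'}(x)/x}P_s(ds'),\qquad R_s(x)=\begin{cases}\min_{y\ge\gamma}F_s(y),&s\in\mathcal C,\\ \min_{\gamma\le y\le x}F_s(y),&s\notin\mathcal C.\end{cases}\tag{10}$$

Let $\ell(s)$ be the smallest minimizer of $F_s$ on $[\gamma,\infty)$. Define

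$$g_\gamma(s)=\begin{cases}\ell(s),&s\in\mathcal C,\\ \min\{\ell(s),\,g_\gamma(\text{parent of }s)\},&s\notin\mathcal C.\end{cases}\tag{11}$$

**Theorem 2** *Assume* **A1**. *Let $Z$ be a bounded measurable function of $s_{\tau_n}$, let $\eta>0$, and put*

$$A(\eta,Z)=\sup\{E_QZ:Q\in\mathcal M,\ J(Q)\le\eta\}.$$

*Then $A(\eta,Z)=\inf_gh^g(o)$, where the infimum is over designs. For every $\gamma>0$, formulas (10) and (11) define a design, and*

$$h^{g_\gamma}(o)\le A(\eta,Z)+n\gamma\eta.$$

*Proof.* We use the Gibbs variational formula. For probability measures $p,q$ and bounded $\phi$, it states that $q\phi\le H(q|p)+\log pe^\phi$, with equality when $dq/dp$ is proportional to $e^\phi$.

*Step 1: every design has $h^g(o)\ge A(\eta,Z)$.* Suppose that $J(Q)\le\eta$. The Gibbs formula gives $Q_sh^g\le h^g(s)+g(s)(k_Q(s)-\eta)$. Summing along a run, we get

$$E_QZ\le h^g(o)+E_Q\sum_{t<\tau_n}g(s_t)(k_Q(s_t)-\eta)\le h^g(o).$$

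*Step 2: regularity of the recursion.* After adding a constant we may assume $0\le Z\le b$. Put $B=b+n\gamma\eta$ and $\Gamma=\gamma+B/\sqrt{8\eta}$. We prove the following by backward induction on $|s|$:

- $R_s(x)$ is jointly measurable, and $0\le R_s\le b+(n-|s|)\gamma\eta$.
- $R_s$ is convex, nonincreasing and continuously differentiable, with derivative bounded uniformly in $s$.
- $R_s$ is constant on $[\Gamma,\infty)$.

These properties are clear for final histories. Suppose they hold for all histories of length $|s|+1$, where $s$ is active. By the Gibbs formula,

$$F_s(x)=\sup_q\left\{\int R_{s'}(x)\,q(ds')+x\big(\eta-H(q|P_s)\big)\right\},$$

so $F_s$ is convex. Let $q_{s,x}$ be the maximizer, whose $P_s$-density is proportional to $e^{R_{s'}(x)/x}$. Differentiating (10) under the integral sign gives the continuous derivative

$$F_s'(x)=\eta-H(q_{s,x}|P_s)+\int R_{s'}'(x)\,q_{s,x}(ds').\tag{12}$$

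If $\Lambda$ is the log moment generating function of a variable in $[0,B]$, then the tilt with parameter $\theta$ has relative entropy $\int_0^\theta v\Lambda''(v)\,dv\le\theta^2B^2/8$. Hence $H(q_{s,x}|P_s)\le B^2/(8x^2)$. It follows that $F_s'$ is uniformly bounded, and that it is nonnegative on $[\Gamma,\infty)$.

Consequently $\ell(s)=\min\{x\ge\gamma:F_s'(x)\ge0\}$ exists, lies in $[\gamma,\Gamma]$, and is measurable in $s$. For $s\in\mathcal C$, the function $R_s$ is the constant $F_s(\ell(s))$. For $s\notin\mathcal C$,

$$R_s(x)=F_s(x\wedge\ell(s)),\qquad R_s'(x)=\min\{F_s'(x),0\}.\tag{13}$$

In both cases $0\le R_s\le F_s(\gamma)$, and the induction is complete.

Thus $g=g_\gamma$ is a design with values in $[\gamma,\Gamma]$. If $s'$ is an active child of $s$, then (11) and (13) give $R_{s'}(g(s))=F_{s'}(g(s'))$. Backward induction therefore shows that $h=h^g$ satisfies $h(s)=F_s(g(s))$, and that $h(s')=R_{s'}(g(s))$ for every child $s'$ of an active $s$.

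*Step 3: a least favorable simulator.* Set $Q_s=q_{s,g(s)}$ for active $s$, and $Q_s=P_s$ for all other live $s$. The law of a run under $Q$ has a bounded density with respect to $P$, so $Q\in\mathcal M$.

Put $W(o)=0$, and put $W(s')=-R_{s'}'(g(s))$ for each child $s'$ of an active $s$. Then $W$ is bounded and nonnegative, and it vanishes at checkpoints and at final histories. For active $s$, put $d(s)=F_s'(g(s))+W(s)$. There are two cases.

- If $g(s)=\ell(s)$, then $W(s)=0$, either because $s\in\mathcal C$ or by (13). So $d(s)=F_s'(\ell(s))\ge0$, with equality when $g(s)>\gamma$.
- If $g(s)<\ell(s)$, then $s\notin\mathcal C$ and $g$ takes the same value at $s$ as at its parent. By (13), $W(s)=-F_s'(g(s))$, so $d(s)=0$.

It follows that, along any run and for $1\le t<\tau_n$,

$$d\ge0,\qquad(g-\gamma)\,d=0,\qquad\big(g(s_{t-1})-g(s_t)\big)W(s_t)=0.\tag{14}$$

Equation (12) at $x=g(s)$ reads $\eta-k_Q(s)=d(s)+Q_sW-W(s)$. Multiply this by a bounded measurable function $u(s)$ and sum by parts along a run. Since $W(s_0)=W(s_{\tau_n})=0$, we obtain

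$$E_Q\sum_{t<\tau_n}u(s_t)(\eta-k_Q(s_t))=E_Q\sum_{t<\tau_n}u(s_t)d(s_t)+E_Q\sum_{1\le t<\tau_n}\big(u(s_{t-1})-u(s_t)\big)W(s_t).\tag{15}$$

If $u$ is an allocation, both terms on the right are nonnegative, because $u$ can increase only where $W$ vanishes. Since $k_Q=0$ at lengths $n$ and beyond, this proves that $J(Q)\le\eta$.

If $u=g-\gamma$, both terms on the right of (15) vanish by (14). For our $Q$, the Gibbs formula in Step 1 holds with equality. Therefore

$$h(o)=E_QZ+E_Q\sum_{t<\tau_n}g(s_t)(\eta-k_Q(s_t))=E_QZ+\gamma E_Q\sum_{t<\tau_n}(\eta-k_Q(s_t))\le A(\eta,Z)+n\gamma\eta.$$

Letting $\gamma\downarrow0$ and using Step 1 completes the proof. ∎

For a terminating simulation with bounded output and bounded run length, take $Z=X$. For every $a>A(\eta,X)$, Proposition 2 and Theorem 2 supply one unbiased estimator whose independent replication gives $P(Z(c)\ge a)\le e^{-\eta c}$. For $a<A(\eta,X)$, Theorem 1 i.) shows that no consistent algorithm has a rate above $\eta$.

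It remains to remove boundedness. We truncate the output after subtracting a small multiple of the run time. The subtraction prevents nearly extremal simulators from sending probability to ever longer runs.

**Proposition 3** *Assume* **A1**, *let $0<\eta<I^+(a)$, and put $Z=X-aD$. For positive integers $m$ and $j$, let*

$$Z_{m,j}=\max\{(Z\wedge m)-\tau/m,\ -j\}.$$

*Then $Z_{m,j}$ is a bounded function of $s_{\tau\wedge n}$ with $n=m(m+j)$. For every $m$ there is a $j\ge m$ with $A(\eta,Z_{m,j})<0$.*

*Proof.* We have $-j\le Z_{m,j}\le m$, and $Z_{m,j}=-j$ whenever $\tau\ge m(m+j)$. This proves the first assertion, and it also defines $Z_{m,j}$ on runs that never stop.

Suppose that the second assertion fails for some $m$. Then for each $j\ge m$ there is a $Q^j\in\mathcal M$ with $J(Q^j)\le\eta$ and $E_{Q^j}Z_{m,j}\ge-1/j$.

The allocation $1(|s|<n)$ shows that the law of $s_{\tau\wedge n}$ under $Q^j$ has relative entropy at most $n\eta$ with respect to its law under $P$. For fixed $n$, the densities are therefore uniformly integrable. By the Dunford–Pettis theorem and a diagonal argument, there is a subsequence along which they converge weakly in $L^1(P)$ for every $n$. The limits $L_n$ form a martingale under $P$.

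For live $s$ of length $t$, define $Q_s(ds')=L_{t+1}(s')P_s(ds')/P_sL_{t+1}$ when the denominator lies in $(0,\infty)$, and put $Q_s=P_s$ otherwise. Then $s_{\tau\wedge n}$ has density $L_n$ under $Q$. Along the subsequence, $E_{Q^j}\Phi\to E_Q\Phi$ for every $n$ and every bounded measurable function $\Phi$ of $s_{\tau\wedge n}$.

Since $Z_{m,j}$ is nonincreasing in $j$, we get $E_QZ_{m,i}\ge0$ for every $i$. This forces $Q(\tau=\infty)\le m/i$ for every $i$, so $\tau$ is finite $Q$-almost surely. Monotone convergence then gives $E_Q[(Z\wedge m)-\tau/m]\ge0$. Hence $E_Q\tau\le m^2$, $E_QZ^-<\infty$ and $E_QZ>0$. Thus $Q\in\mathcal M$ and $\alpha(Q)>a$.

Finally, let $g$ be an allocation and let $\phi$ be bounded and measurable. The Gibbs formula and the bound $J(Q^j)\le\eta$ give

$$E_{Q^j}\sum_{t<\tau\wedge n}g(s_t)\left(\phi(s_{t+1})-\log P_{s_t}e^\phi-\eta\right)\le0.$$

The sum is a bounded function of $s_{\tau\wedge n}$, so the same inequality holds under $Q$. Let $\phi_r(s')$ be $\log(dQ_s/dP_s)(s')$ clipped to $[-r,r]$, where $s$ is the parent of $s'$. Then $P_se^{\phi_r}\le1+e^{-r}$, $Q_s\phi_r\ge-1/e$, and $Q_s\phi_r\to k_Q(s)$ as $r\to\infty$. Fatou's lemma gives

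$$E_Q\sum_{t<\tau\wedge n}g(s_t)k_Q(s_t)\le\eta\, E_Q\sum_{t<\tau\wedge n}g(s_t).$$

Letting $n\to\infty$ shows that $J(Q)\le\eta$. This contradicts $\eta<I^+(a)$. ∎

*Proof of Theorem 1 ii.) and iii.).* Let $0<\eta<I^+(a)$. For each $m$, choose $j$ by Proposition 3, and write $Z_m=Z_{m,j}$ and $n_m=m(m+j)$. Theorem 2 gives a design for $Z_m$ with $h^g(o)<0$. Let $Z_m(c)$ and $T_m(c)$ be the resulting estimators. Put

$$\alpha_m(c)=a+Z_m(c)\quad\text{if }D=1,\qquad\alpha_m(c)=a+Z_m(c)/T_m(c)\quad\text{if }D=\tau.$$

Since $T_m(c)>0$, Proposition 2 ii.) gives $P(\alpha_m(c)>a)\le e^{-\eta c}$ for all $m$ and $c$.

By Proposition 2 i.), there are $c_1<c_2<\cdots$ with the following property. For $c\ge c_m$ and every $Q$, with probability at least $1-1/m$, the estimators $Z_m(c)$ and $T_m(c)$ are within $1/m$ of $E_QZ_m$ and $E_Q(\tau\wedge n_m)$ respectively. Our algorithm uses $\alpha_m(c)$ when $c_m\le c<c_{m+1}$, and $\alpha_1(c)$ when $c<c_1$.

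We have $Z_m\to Z$ pointwise, $Z_m^+\le Z^+$ and $Z_m^-\le Z^-+\tau/m$. For $Q\in\mathcal M$, Fatou's lemma therefore gives $E_QZ_m^\pm\to E_QZ^\pm$, and at least one of the two limits is finite. Also $E_Q(\tau\wedge n_m)\to E_Q\tau$. So the algorithm converges in probability to $a+E_QZ/E_QD=\alpha(Q)$. This proves ii.).

If $I^+(a)>0$, repeat the construction with rates $\eta_m\uparrow I^+(a)$ in place of $\eta$. By i.), the resulting algorithm has limit exactly $-I^+(a)$. If $I^+(a)=0$, every consistent algorithm has that limit.

For the two-sided bound, let $\alpha^+$ be an optimal algorithm for the upper threshold $\alpha+\epsilon$, and let $\alpha^-$ be one for the lower threshold $\alpha-\epsilon$. Spend $\lfloor\sqrt c\rfloor$ steps on any consistent pilot estimate, and let $c'$ be the remaining budget. If the pilot estimate is at least $\alpha$, start afresh and report $\max\{\alpha^+(c'),\alpha\}$. Otherwise, start afresh and report $\min\{\alpha^-(c'),\alpha\}$.

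If $\alpha(Q)\ne\alpha$, the correct branch is chosen with probability tending to one. If $\alpha(Q)=\alpha$, both branches converge to $\alpha$. So the algorithm is consistent. Its error probability under $P$ is at most the larger of the two one-sided error probabilities, and $c'/c\to1$. Together with i.), this gives the limit $-I^*(\epsilon)$. ∎

## 4 Explicit Rates for Steady-State Simulations

We now specialize to the following setting.

**A2.** $P$ is an irreducible positive recurrent transition matrix on a countable set, with stationary law $\pi$. The reward $f\ge0$ satisfies $\alpha=\pi f<\infty$. A run is a cycle $x_0,x_1,\dots,x_\tau=x_0$ from a fixed state to its first return, with $X=\sum_{t<\tau}f(x_t)$ and $D=\tau$.

This implies **A1**. Let $\mathcal Q$ be the set of transition matrices under which $x_0$ is positive recurrent. For $Q\in\mathcal Q$, let $\pi_Q$ be the stationary law on the class of $x_0$.

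**Theorem 3** *Assume* **A2**, *and let every live history be a checkpoint. Then*

$$I^*(\epsilon)=\inf\left\{\sup_xH\big(Q(x,\cdot)\,|\,P(x,\cdot)\big):Q\in\mathcal Q,\ |\pi_Qf-\alpha|>\epsilon\right\},\tag{16}$$

*and the analogous formulas hold for $I^\pm$. These rates cannot be exceeded even by algorithms that are consistent only on $\mathcal Q$ and may simulate a transition from any state.*

*Proof.* A matrix $Q\in\mathcal Q$ defines a simulator in $\mathcal M$ for which $J(Q)$ is at most the supremum in (16).

Conversely, let $Q\in\mathcal M$ be arbitrary. Let $\nu(x,y)$ be the expected number of transitions from $x$ to $y$ in one run. Because a run begins and ends at $x_0$, the row and column sums agree. Call them $\nu(x)$; then $\nu(x_0)=1$ and $\sum_x\nu(x)=E_Q\tau$. Put $\bar Q(x,y)=\nu(x,y)/\nu(x)$ when $\nu(x)>0$, and $\bar Q(x,y)=P(x,y)$ otherwise.

Every state charged by $\nu$ lies on a cycle through $x_0$ of positive probability. So the support of $\nu$ is a single closed class for $\bar Q$, and $\nu$ is a finite invariant measure on it. Hence $\bar Q\in\mathcal Q$, its cycle occupation measure is $\nu$, and $\pi_{\bar Q}f=\alpha(Q)$.

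For $\nu(x)>0$, the row $\bar Q(x,\cdot)$ is the average of the next-state laws at histories ending in $x$, weighted by the probabilities of those histories. Convexity of relative entropy gives

$$\sup_xH\big(\bar Q(x,\cdot)|P(x,\cdot)\big)\le J(Q),\qquad\sum_x\nu(x)H\big(\bar Q(x,\cdot)|P(x,\cdot)\big)\le H(Q|P).\tag{17}$$

The first inequality proves (16).

For the last assertion, let $Q\in\mathcal Q$. The chain rule bounds $H(\mathbb Q_c|\mathbb P_c)$ by $c\sup_xH(Q(x,\cdot)|P(x,\cdot))$, wherever the transitions are started. Now apply (7). ∎

For a finite chain, the Donsker–Varadhan rate of the time average has the form (16) with the supremum over $x$ replaced by an average under $\pi_Q$ (see Dembo and Zeitouni 1998, Section 3.1). An error in the time average can therefore be produced cheaply at seldom visited states. Optimal splitting removes this discount, and an ordinary drift condition then suffices for exponential convergence in both tails.

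**Corollary 2** *In the setting of Theorem 3, suppose that there is a function $V\ge0$ with finite sublevel sets such that:*

- *$|V(y)-V(x)|\le b$ whenever $P(x,y)>0$;*
- *$PV\le V-\beta$ outside a finite set, where $\beta>0$;*
- *$f$ is bounded by a polynomial in $V$.*

*Then $I^*(\epsilon)>0$ for every $\epsilon>0$.*

*Proof.* Let $Q_i\in\mathcal Q$ be a sequence along which the supremum in (16) tends to zero. It suffices to show that $\pi_{Q_i}f\to\alpha$. By Pinsker's inequality, the rows of $Q_i$ converge uniformly in total variation to those of $P$. For large $i$, the increments of $V$ under $Q_i$ are bounded by $b$, and $Q_iV\le V-\beta/2$ outside the finite set.

A Taylor expansion gives constants $\kappa>0$, $\rho<1$ and $C$, independent of $i$, with $Q_ie^{\kappa V}\le\rho e^{\kappa V}+C$. Iterating from $x_0$, averaging over time and using Fatou's lemma gives $\pi_{Q_i}e^{\kappa V}\le C/(1-\rho)$. So the laws $\pi_{Q_i}$ are tight, and $f$ is uniformly integrable under them. Every limit point is invariant for $P$ and hence equals $\pi$. Therefore $\pi_{Q_i}f\to\alpha$. ∎

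Now consider the discrete-time M/M/1 queue. It moves from $x$ to $x+1$ with probability $p\in(0,1/2)$, and otherwise to $\max(x-1,0)$. Take $f(x)=x$ and $x_0=0$, so that $\alpha=p/(1-2p)$. Let $\mathcal B$ be the class of chains with the same moves and arbitrary state-dependent upward probabilities, for which $0$ is positive recurrent and the stationary mean is finite. For $a>0$, put

$$q=\frac a{2a+1},\qquad\mathcal I(a)=q\log\frac qp+(1-q)\log\frac{1-q}{1-p}.$$

The algorithm is as follows. Run the replications of Section 3, with no depth limit, using

$$g(s)=2x+1\quad\text{when }s\text{ ends in state }x.$$

Let $U_c$ be the fraction of the first $c$ steps that go upward. Report

$$\alpha(c)=\frac{U_c}{1-2U_c},\tag{18}$$

with $\alpha(c)=\infty$ if $U_c\ge1/2$. The algorithm uses neither $p$ nor $a$.

**Theorem 4** *Consider the M/M/1 queue with $p\in(0,1/2)$.*

*i.) Suppose that every live history is a checkpoint. Then (18) is consistent on $\mathcal B$. For all $c\ge1$, it satisfies $P(\alpha(c)>a)\le e^{-c\mathcal I(a)}$ when $a>\alpha$, and $P(\alpha(c)<a)\le e^{-c\mathcal I(a)}$ when $0<a<\alpha$.*

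*ii.) No algorithm consistent on $\mathcal B$ has a rate above $\mathcal I(a)$ at any of these thresholds.*

*iii.) Suppose that $\mathcal C=\{o\}$. Then every algorithm consistent on $\mathcal B$ has $c^{-1}\log P(\alpha(c)>a)\to0$ for every $a$.*

*Proof.* In any cycle, each step from $x$ to $x+1$ is paired with a later step from $x+1$ to $x$. The two steps contribute $2x+1$ to $X$. Hence

$$\sum_{t<\tau}(2x_t+1)\,1(x_{t+1}=x_t+1)=X,\qquad\sum_{t<\tau}(2x_t+1)=2X+\tau.$$

Identity (9) extends to unlimited depth by monotone convergence. So under $Q\in\mathcal B$, a replication has on average $2E_QX+E_Q\tau<\infty$ steps, of which $E_QX$ go upward. The renewal reward theorem gives $U_c\to\alpha(Q)/(2\alpha(Q)+1)$ almost surely, which proves consistency.

Under $P$, every step goes upward with conditional probability $p$, so $cU_c$ is binomial with parameters $c$ and $p$. The events in i.) are $\{U_c>q\}$ and $\{U_c<q\}$, and Chernoff's bound applies.

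For ii.), apply (7) to M/M/1 queues whose upward probability is just beyond $q$, and let that probability tend to $q$.

For iii.), the cycle that makes $L$ upward steps followed by $L$ downward steps has probability $(p(1-p))^L$, and on it $X-a\tau=L^2-2aL$. So $X-a\tau$ has no finite exponential moment. The proof of Corollary 1 gives simulators $Q^i$ with $a<\alpha(Q^i)<\infty$ and $H(Q^i|P)\to0$. Their Markov versions $\bar Q^i$ from the proof of Theorem 3 lie in $\mathcal B$ and have the same means. The second inequality in (17) does not involve $\mathcal C$, and its left-hand side is the relative entropy of a cycle of $\bar Q^i$. By (5), $J(\bar Q^i)\to0$. Proposition 1 and (7) complete the proof. ∎

Part iii.) covers any estimator computed from one long run, or from independent runs started empty whose lengths are chosen adaptively. By contrast, (18) has the same distribution under $P$ as the plug-in estimator of a user who knows that the queue is M/M/1, and it remains consistent throughout $\mathcal B$.

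## 5 Concluding Remarks and Discussion

Theorem 1 shows that $\log(1/\delta)/I^*(\epsilon)$ is, to first order as $\delta\to0$, the smallest budget with which a consistent black-box algorithm can keep its error probability below $\delta$, provided that $0<I^*(\epsilon)<\infty$. Three points deserve comment.

1. As with an optimal control coefficient, the optimal design depends on $P$. However, Proposition 2 uses $P$ only through inequality (8). A pair $(g,h)$ that satisfies (8) for a whole family of simulators gives a finite-budget guarantee for the whole family. A pair chosen for the wrong simulator still estimates $E_QZ$ without bias.

2. Glynn and Juneja (2013) argued that designing for small error probabilities is intrinsically harder than designing for small variance. The next result confirms that the optimum cannot in general be learned during the simulation, even approximately. Obstructions of this kind are familiar in fixed-budget selection of the best system (Degenne 2023).

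   **Proposition 4** *For every $K\ge2$, there are simulators $P_1,\dots,P_K$ with $\tau=K+1$ and $X\in\{0,1\}$, and a threshold $a$, with the following property. Suppose that $\mathcal C=\{o\}$ or that every live history is a checkpoint. Then every consistent algorithm satisfies, for some $i$,*

   $$\liminf_{c\to\infty}-\frac1c\log P_i(\alpha(c)>a)\le\frac{48}K\,I_i^+(a),$$

   *where $I_i^+(a)\in(0,\infty)$ is the optimal rate for $P_i$.*

   *Proof.* The first step draws a uniform label in $\{1,\dots,K\}$, the next $K-1$ steps are deterministic, and the last step draws $X$. Under $P_i$, the output is $0$ with probability $1/K$ when the label is $i$, and is $1$ in all other cases. Take $D=1$ and $a=1-1/(4K^2)$.

   Consider a simulator with mean above $a$ and finite $J$ relative to $P_i$. Let $r$ be its probability of label $i$, and let $z$ be its probability of output $0$ given that label. Then $rz<1/(4K^2)$. A Bernoulli law with parameter at most $1/(2K)$ has relative entropy at least $1/(8K)$ with respect to parameter $1/K$.

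   If $r<1/(2K)$, the allocation concentrated at $o$ gives $J\ge1/(8K)$. Otherwise $z<1/(2K)$. With all checkpoints, we again get $J\ge1/(8K)$. With $\mathcal C=\{o\}$, the allocation that follows only label $i$ gives $J\ge r/(8K(1+rK))\ge1/(24K^2)$. Thus $I_i^+(a)\ge1/(8K)$ with all checkpoints, and $I_i^+(a)\ge1/(24K^2)$ when $\mathcal C=\{o\}$.

   Now let $Q$ have uniform labels, the same deterministic steps, and output identically $1$. It differs from $P_i$ only at last steps with label $i$, where $k_Q=-\log(1-1/K)\le2/K$. In particular $I_i^+(a)\le2/K$.

   An algorithm performs at most $c$ last steps, and at most $c/K$ of them when $\mathcal C=\{o\}$. Under $Q$, some label $i$ receives in expectation at most a fraction $1/K$ of these, for infinitely many $c$. By the chain rule and (7), the liminf for this $i$ is at most $2/K^2$ with all checkpoints, and at most $2/K^3$ when $\mathcal C=\{o\}$. ∎

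3. Our model charges only for simulation steps. Storing histories and computing $g$ and $h$ are free. The lower bound does not apply to methods that open the black box, such as importance sampling, common random numbers, or control variates with known means. It does apply to any new simulator built by such methods, once that simulator is itself treated as a black box.

Theorem 4 exhibits a family of simulators for which one algorithm is optimal throughout, and Proposition 4 exhibits a family for which no algorithm comes close. We have not characterized the families of the first kind.

## References

AHMADI-JAVID, A. 2012. Entropic value-at-risk: A new coherent risk measure. *Journal of Optimization Theory and Applications* **155**, 1105–1123.

BAHADUR, R. R. 1960. On the asymptotic efficiency of tests and estimates. *Sankhyā* **22**, 229–252.

CHERNOFF, H. 1959. Sequential design of experiments. *Annals of Mathematical Statistics* **30**, 755–770.

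DEAN, T., AND P. DUPUIS. 2009. Splitting for rare event simulation: A large deviation approach to design and analysis. *Stochastic Processes and Their Applications* **119**, 562–587.

DEGENNE, R. 2023. On the existence of a complexity in fixed budget bandit identification. *Proceedings of the 36th Conference on Learning Theory*.

DEMBO, A., AND O. ZEITOUNI. 1998. *Large Deviations Techniques and Applications*, second edition. Springer.

GLYNN, P. W., AND S. JUNEJA. 2013. Asymptotic simulation efficiency based on large deviations. *ACM Transactions on Modeling and Computer Simulation* **23**(3).

GLYNN, P. W., AND W. WHITT. 1992. The asymptotic efficiency of simulation estimators. *Operations Research* **40**, 505–520.

HAMMERSLEY, J. M., AND D. C. HANDSCOMB. 1964. *Monte Carlo Methods*. Methuen.

IYENGAR, G. N. 2005. Robust dynamic programming. *Mathematics of Operations Research* **30**, 257–280.

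KAHN, H., AND T. E. HARRIS. 1951. Estimation of particle transmission by random sampling. *National Bureau of Standards Applied Mathematics Series* **12**, 27–30.

MARCET, A., AND R. MARIMON. 2019. Recursive contracts. *Econometrica* **87**, 1589–1631.

MEYN, S. P. 2006. Large deviation asymptotics and control variates for simulating large functions. *Annals of Applied Probability* **16**, 310–339.

RHEE, C.-H., AND P. W. GLYNN. 2015. Unbiased estimation with square root convergence for SDE models. *Operations Research* **63**, 1026–1043.

ROBINS, J. M., A. ROTNITZKY, AND L. P. ZHAO. 1994. Estimation of regression coefficients when some regressors are not always observed. *Journal of the American Statistical Association* **89**, 846–866.

WEBBER, R. J., D. ARISTOFF, AND G. SIMPSON. 2020. A splitting method to reduce MCMC variance. arXiv:2011.13899.
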